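# A short proof of the total variation bounds for energy distance-based subsampling Markov chain Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract** Energy distance-based subsampling Markov chain Monte Carlo (EDSS-MCMC) runs the Metropolis-Hastings algorithm on one fixed subsample. For a uniformly ergodic full data chain, Wang, Sun and Liu bounded its total variation error at finite times, in the limit and at stationarity. This paper gives a short, self-contained proof of these bounds for positive prior and likelihood densities. It consists of one scalar inequality, one induction and one integration. It needs no ergodic theorem for the subsampled chain and no condition on the rejection probability, and its constant depends only on the full data chain. The limiting bound was originally printed as an equality; an example shows that it must be read as an inequality. We also show that, whenever the stationary bound is finite, it holds without restriction on the subsample size and with half of that constant.

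**Keywords** Bayesian inference, Markov chain Monte Carlo, perturbation bound, subsampling, uniform ergodicity

**MSC(2020)** 60J22, 62F15

## 1 Introduction

Bayesian computation relies heavily on the Metropolis-Hastings (MH) algorithm [3]. Each iteration evaluates the likelihood of every observation, which is costly for a large dataset. Subsampling algorithms evaluate only part of the likelihood, usually at the price of a bias [2].

Alquier et al. [1] controlled biases of this kind through a perturbation theorem of Mitrophanov [9]. Maire et al. [6] applied their framework to a sampler that refreshes its subsample at random. Wang et al. [12] introduced the EDSS-MCMC algorithm, which selects a single subsample by minimizing the energy distance to the full data. Their main result [12, Theorem 3.5] bounds its error when the full data chain is uniformly ergodic. The proof combines Mitrophanov's theorem with a geometric ergodicity theorem for the subsampled chain [12, Theorem 3.4]. The latter rests on four lemmas, the drift theory of Meyn and Tweedie [8] and a stability theorem of Medina-Aguayo et al. [7].

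In this paper, we prove the main result of [12] directly from the definitions, assuming only uniform ergodicity of the full data chain and positivity of the densities. The idea is that detailed balance already supplies an invariant measure for the subsampled chain, although its mass might be infinite. Integrating the finite-time bound against this measure shows both that the mass is finite and that the normalized measure is close to the posterior. The ergodicity theorem and all of its prerequisites thus drop out of the proof.

One correction to the statement is necessary. Its second display is printed with an equality sign, whereas the argument in [12] yields an upper bound. We prove the upper bound and show that the equality is false in general.

Section 2 fixes the notation and reviews the existing arguments. Section 3 states the theorem and two complements, neither of which is used in its proof. Section 4 gives the counterexample to the equality, and Section 5 closes with a discussion. Appendix A contains the proofs.

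## 2 Background and related work

Let $\boldsymbol{x}_1,\ldots,\boldsymbol{x}_N$ be observations from a density $f(\cdot|\theta)$, where $\theta$ ranges over a Borel set $\Theta\subseteq\mathbb{R}^d$ with prior density $p$. We write $\pi$ for both the posterior distribution and its density,

$$\pi(\theta)\propto p(\theta)\prod_{k=1}^N f(\boldsymbol{x}_k|\theta).$$

Throughout, $p(\theta)$ and $f(\boldsymbol{x}_k|\theta)$ are positive and finite on $\Theta$, as the ratios and logarithms in [12] presuppose. For distributions $P$ and $Q$, put $\|P-Q\|_{TV}=\sup_E\{P(E)-Q(E)\}$, where $E$ runs over the Borel sets. This is half the $L^1$ distance.

### 2.1 The standard MH and EDSS-MCMC algorithms

Given a proposal density $q(\theta'|\theta)$, the standard MH algorithm accepts a move with probability

$$\alpha(\theta,\theta')=1\wedge a(\theta,\theta'),\qquad a(\theta,\theta')=\frac{\pi(\theta')q(\theta|\theta')}{\pi(\theta)q(\theta'|\theta)},$$

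where we set $a=0$ if $q(\theta'|\theta)=0$. Its kernel $K$ acts on bounded measurable functions by

$$Kh(\theta)=h(\theta)+\int_\Theta q(\theta'|\theta)\alpha(\theta,\theta')\{h(\theta')-h(\theta)\}\,d\theta'. \tag{2.1}$$

Let $U_n^*\subseteq\{1,\ldots,N\}$ index the selected subsample of size $n$, and define

$$\phi(\theta)=\prod_{k\in U_n^*}f(\boldsymbol{x}_k|\theta)^{N/n}\Big/\prod_{k=1}^N f(\boldsymbol{x}_k|\theta).$$

The EDSS-MCMC kernel $K_n$, denoted by $K_{U_n^*}$ in [12], is given by (2.1) with $\alpha$ replaced by

$$\alpha_n(\theta,\theta')=1\wedge a_n(\theta,\theta'),\qquad a_n(\theta,\theta')=a(\theta,\theta')\frac{\phi(\theta')}{\phi(\theta)}.$$

Thus $K_n$ is the MH kernel for the unnormalized measure

$$\nu(d\theta)=\phi(\theta)\pi(\theta)\,d\theta.$$

This measure is invariant for $K_n$, whether or not its mass is finite. Indeed, detailed balance holds because

$$\phi(\theta)\pi(\theta)q(\theta'|\theta)\alpha_n(\theta,\theta')=\{\phi(\theta)\pi(\theta)q(\theta'|\theta)\}\wedge\{\phi(\theta')\pi(\theta')q(\theta|\theta')\} \tag{2.2}$$

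is symmetric in $(\theta,\theta')$. When $\nu(\Theta)<\infty$, we put $\pi_n^*=\nu/\nu(\Theta)$. This is the subsample posterior of [6, Equation (5)].

### 2.2 Perturbation bounds for Markov chains

**One-step contraction.** The shortest general arguments that we know are those of Johndrow and Mattingly [4, Proposition 3] and Rudolf et al. [11, Theorem 19.2.1]. They assume that the unperturbed kernel contracts in a single step, which does not follow from uniform ergodicity.

**Telescoping.** Mitrophanov [9] and Rudolf and Schweizer [10, Theorem 3.1] covered uniformly ergodic chains. The difference of the two laws is expanded as a telescoping sum, and each term is estimated by the contraction property of Dobrushin's ergodicity coefficient. Our induction is this classical telescoping applied to functions, where the contraction property is not needed. We claim no novelty for the telescoping itself.

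On both routes, an invariant distribution for the perturbed chain is either assumed [10, Corollary 3.1] or obtained from a separate ergodic theorem (see [4, Proposition 4] and [12, Theorem 3.4]). We obtain it from the same line that proves the stationary bound. That line adapts the familiar argument that a state with a positive limiting probability forces an invariant measure to be finite. The general usefulness of an explicit formula for the perturbed stationary law is noted in [11, Subsection 19.2.3].

## 3 Main results

### 3.1 The total variation bounds

We use the following condition, labeled as in [12].

**(K.2) Uniform ergodicity.** For some $C<\infty$ and $\varrho\in(0,1)$, and all $i\geqslant1$,

$$\sup_{\theta\in\Theta}\|\pi-K^i(\theta,\cdot)\|_{TV}\leqslant C\varrho^i.$$

Put

$$\omega_j=\sup_{\theta,\theta'\in\Theta}\|K^j(\theta,\cdot)-K^j(\theta',\cdot)\|_{TV},\qquad \kappa=\sum_{j=0}^\infty\omega_j.$$

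The constant $\kappa$ depends on $K$ alone. Under (K.2), the triangle inequality gives

$$\kappa\leqslant 1+\sum_{j=1}^\infty(1\wedge 2C\varrho^j)<\infty.$$

The right-hand side is Mitrophanov's constant in the present normalization of the norm, which accounts for the factor $2$ (compare [10, Remarks 2.1 and 3.3]).

**Theorem 3.1** (See [12, Theorem 3.5]). *Let*

$$A_n=\sup_{\theta\in\Theta}\frac1{\phi(\theta)},\qquad B_n(\theta)=\int_\Theta q(\theta'|\theta)\alpha_n(\theta,\theta')|\phi(\theta)-\phi(\theta')|\,d\theta',$$

*and let $\varepsilon_n=A_n\sup_{\theta\in\Theta}B_n(\theta)$, taken to be infinite if either factor is. Suppose that* (K.2) *holds. Then for all $n\leqslant N$, $i\geqslant1$ and $\theta\in\Theta$,*

$$\|K^i(\theta,\cdot)-K_n^i(\theta,\cdot)\|_{TV}\leqslant\kappa\varepsilon_n. \tag{3.1}$$

*The following limit exists and satisfies*

$$\lim_{i\to\infty}\sup_{\theta\in\Theta}\|\pi-K_n^i(\theta,\cdot)\|_{TV}\leqslant\kappa\varepsilon_n. \tag{3.2}$$

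*Every invariant distribution $\mu$ of $K_n$ satisfies*

$$\|\pi-\mu\|_{TV}\leqslant\kappa\varepsilon_n. \tag{3.3}$$

*Finally, if $\kappa\varepsilon_n<1$, as is the case for large enough $n\leqslant N$, then $\nu(\Theta)<\infty$. Hence $\pi_n^*$ is an invariant distribution of $K_n$ and satisfies* (3.3).

**Remark 3.2.** The statement in [12] has two further hypotheses. The first is geometric ergodicity of $K$, which follows from (K.2). The second is that the supremum of the rejection probability is below $1/2$, which we do not need.

As in [12], the data are fixed, and "large enough $n$" means $n_0<n\leqslant N$ for an unspecified $n_0<N$. Such an $n_0$ exists because $\phi\equiv1$ when $n=N$. More informatively, $\sup_\theta|\log\phi(\theta)|\leqslant\eta$ implies $\varepsilon_n\leqslant \mathrm{e}^{2\eta}-1$. So $\kappa\varepsilon_n<1$ whenever the log-likelihood error is uniformly small enough, which is how the size of $n$ is used in [12]. If $\kappa\varepsilon_n\geqslant1$, the three inequalities are trivial.

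### 3.2 The invariant distribution of EDSS-MCMC

In [12], ergodicity of $K_n$ is an ingredient of the proof of the bounds. Under (K.2), it can instead be deduced from them by Doeblin's standard argument, as in [4, Proposition 4].

**Corollary 3.3.** *Suppose that* (K.2) *holds and $\kappa\varepsilon_n<1/2$. Then there exist an integer $m\geqslant1$ and $\gamma\in(0,1)$ such that for all $i\geqslant1$,*

$$\sup_{\theta\in\Theta}\|\pi_n^*-K_n^i(\theta,\cdot)\|_{TV}\leqslant\gamma^{\lfloor i/m\rfloor}.$$

A second use of the symmetry in (2.2) removes the smallness condition from the last assertion of Theorem 3.1 and improves its constant.

**Proposition 3.4.** *Suppose that* (K.2) *holds and $\varepsilon_n<\infty$. Then $\nu(\Theta)<\infty$, $\pi_n^*$ is the only invariant distribution of $K_n$, and*

$$\|\pi-\pi_n^*\|_{TV}\leqslant\tfrac12\kappa\varepsilon_n. \tag{3.4}$$

## 4 An example

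We show that no single constant can in general satisfy (3.1) and give equality in (3.2).

Take the uniform prior on $\Theta=[0,1]$, and let $\Theta_0=[0,1/2]$ and $\Theta_1=(1/2,1]$. For $x\in[0,1]$, define

$$f(x|\theta)=\begin{cases}1,&\theta\in\Theta_0,\\ 1/2+|2x-1|,&\theta\in\Theta_1.\end{cases}$$

Let the data be $\{1/4,1/2,3/4\}$ and let $n=2$. The energy distance [12, Definition 3.1] to the full data is $1/36$ for the subsample $\{1/4,3/4\}$ and $5/72$ for each of the other two. Hence $\{1/4,3/4\}$ is selected, and its likelihood is identically one.

It follows that $\phi=1$ on $\Theta_0$ and $\phi=2$ on $\Theta_1$. The density $\pi$ equals $4/3$ on $\Theta_0$ and $2/3$ on $\Theta_1$, while $\pi_n^*$ is uniform.

Choose $q(\theta'|\theta)=\pi(\theta')$. The standard chain never rejects and $K(\theta,\cdot)=\pi$, so all the hypotheses of [12, Theorem 3.5] hold, and $\kappa=1$. The probability $\alpha_n$ is $1/2$ for a move from $\Theta_1$ to $\Theta_0$ and is $1$ otherwise. Thus $A_n=1$, $B_n\equiv1/3$ and $\varepsilon_n=1/3$.

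For $\theta\in\Theta_1$, we have $K_n(\theta,\cdot)=\frac23\pi_n^*+\frac13\delta_\theta$, and therefore

$$\|K(\theta,\cdot)-K_n(\theta,\cdot)\|_{TV}=\tfrac13=\varepsilon_n.$$

On the other hand, Corollary 3.3 gives

$$\lim_{i\to\infty}\sup_{\theta\in\Theta}\|\pi-K_n^i(\theta,\cdot)\|_{TV}=\|\pi-\pi_n^*\|_{TV}=\tfrac16=\tfrac12\varepsilon_n.$$

Any constant valid in (3.1) is at least $1$, whereas equality in (3.2) would require the constant $1/2$. The same computation shows that both (3.1) and (3.4) are attained.

## 5 Discussion

The existing analysis of EDSS-MCMC uses tools developed for samplers with a random acceptance ratio [1, 6, 7], whose invariant distributions are generally unknown. With a fixed subsample, the algorithm is an ordinary MH algorithm for another target. This is why, under (K.2), no ergodic theorem for it is needed.

Our proofs apply to any fixed subsample, since they use only that $\phi$ is positive, finite and measurable. We have not addressed how $\varepsilon_n$ depends on the energy distance, nor the case in which $K$ is only geometrically ergodic.

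## Appendix A

We prove Theorem 3.1, Corollary 3.3 and Proposition 3.4 in turn. We abbreviate $\phi=\phi(\theta)$, $\phi'=\phi(\theta')$ and $q=q(\theta'|\theta)$, and omit the arguments $(\theta,\theta')$ of $\alpha$, $\alpha_n$ and $a_n$.

*Proof of Theorem* 3.1. We may assume that $\varepsilon_n<\infty$. The number $\alpha=1\wedge(a_n\phi/\phi')$ lies between $\alpha_n$ and $\alpha_n\phi/\phi'$. Hence

$$e(\theta):=\int_\Theta q\,|\alpha_n-\alpha|\,d\theta'\leqslant\int_\Theta q\,\alpha_n\frac{|\phi-\phi'|}{\phi'}\,d\theta'\leqslant\varepsilon_n.$$

Fix a Borel set $E$ and put $h_j=K^j(\cdot,E)$, so that $h_0=\mathbf 1_E$ and $h_{j+1}=Kh_j$. By (2.1),

$$|K_nh_j(\theta)-h_{j+1}(\theta)|=\left|\int_\Theta q\,(\alpha_n-\alpha)\{h_j(\theta')-h_j(\theta)\}\,d\theta'\right|\leqslant\omega_j\,e(\theta). \tag{A.1}$$

Averaging by $K_n$ does not increase the supremum norm, so

$$\|K_n^{j+1}h_0-h_{j+1}\|_\infty\leqslant\|K_n^jh_0-h_j\|_\infty+\omega_j\varepsilon_n.$$

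Induction gives $\|K_n^ih_0-h_i\|_\infty\leqslant\varepsilon_n\sum_{j<i}\omega_j$, which proves (3.1).

The same averaging shows that $\Delta_i=\sup_\theta\|\pi-K_n^i(\theta,\cdot)\|_{TV}$ is nonincreasing in $i$. Since $\Delta_i\leqslant\kappa\varepsilon_n+C\varrho^i$, we obtain (3.2).

Now let $\mu$ be any invariant measure of $K_n$, finite or not. Integrating $K_n^i(\theta,E)\geqslant\pi(E)-\Delta_i$ against $\mu$ and letting $i\to\infty$ gives

$$\mu(E)\geqslant\{\pi(E)-\kappa\varepsilon_n\}\,\mu(\Theta)\qquad\text{whenever }\pi(E)>\kappa\varepsilon_n.$$

For $\mu(\Theta)=1$, this proves (3.3), since the remaining sets satisfy $\pi(E)-\mu(E)\leqslant\kappa\varepsilon_n$ trivially. If $\kappa\varepsilon_n<1$, take $\mu=\nu$ and $E=\{\phi\leqslant M\}$, with $M$ so large that $\pi(E)>\kappa\varepsilon_n$. As $\nu(E)\leqslant M$, we conclude that $\nu(\Theta)<\infty$. □

*Proof of Corollary* 3.3. By (3.2), we can choose $m$ and $\gamma$ with $2\Delta_m<\gamma<1$. If $0\leqslant h\leqslant1$, then $|K_n^mh-\int h\,d\pi|\leqslant\Delta_m$. By rescaling, $K_n^m$ multiplies the oscillation $\sup h-\inf h$ of any bounded measurable function by at most $\gamma$. Hence $K_n^i(\cdot,E)$ has oscillation at most $\gamma^{\lfloor i/m\rfloor}$. Its average under $\pi_n^*$ is $\pi_n^*(E)$, and the claim follows. □

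*Proof of Proposition* 3.4. The functions $s=\pi(\theta)q\alpha$ and $s_n=\phi\,\pi(\theta)q\alpha_n$ are symmetric in $(\theta,\theta')$. By (2.2), $s_n$ lies between $\phi s$ and $\phi's$. Therefore, integrating over $\Theta^2$,

$$I:=\int_\Theta e\,d\nu=\iint|s_n-\phi s|=\frac12\iint\big(|s_n-\phi s|+|s_n-\phi's|\big)=\frac12\iint s\,|\phi-\phi'|.$$

We bound $I$ in two ways. First, $\alpha\leqslant\alpha_n$ where $\phi'>\phi$, so symmetry gives

$$I=\iint_{\phi'>\phi}s\,(\phi'-\phi)\leqslant\int_\Theta B_n\,d\pi<\infty.$$

Second, $s\leqslant A_ns_n$, so

$$I\leqslant\frac{A_n}2\int_\Theta B_n\,d\nu\leqslant\frac{\varepsilon_n}2\,\nu(\Theta). \tag{A.2}$$

By (A.1), $h_{j+1}\leqslant K_nh_j+\omega_je$. Integrating against the invariant measure $\nu$ and iterating gives $\int h_i\,d\nu\leqslant\nu(E)+\kappa I$. Since $h_i\to\pi(E)$ pointwise, Fatou's lemma yields

$$\pi(E)\,\nu(\Theta)\leqslant\nu(E)+\kappa I, \tag{A.3}$$

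an inequality of Cheeger type (compare [5]). Taking $E=\{\phi\leqslant M\}$ with $\pi(E)>0$ shows that $\nu(\Theta)<\infty$. Dividing (A.3) by $\nu(\Theta)$ and using (A.2) proves (3.4).

Uniqueness follows from the usual irreducibility argument. Let $\mu$ be a nonzero finite invariant measure of $K_n$, and let $\mu(E)=0$. For $\mu$-almost every $\theta$, we have $\theta\notin E$ and $K_n(\theta,E)=0$. Then also $K(\theta,E)=0$, because $\alpha$ and $\alpha_n$ vanish together. Thus $\mu K\ll\mu$, so $\mu K^i\ll\mu$ for all $i$, and (K.2) gives $\pi\ll\mu$. Consequently, no two such measures are mutually singular.

Suppose that $\sigma\neq0$ is the difference of two invariant distributions, with Jordan decomposition $\sigma^+-\sigma^-$. From $\sigma=\sigma K_n\leqslant\sigma^+K_n$ we get $\sigma^+\leqslant\sigma^+K_n$, and equality holds because the masses agree. The same applies to $\sigma^-$. Hence $\sigma^+$ and $\sigma^-$ are nonzero, invariant and mutually singular, a contradiction. □
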